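# Risk-Averse Multiarmed Bandits Are Universal and EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Gittins index theorem reduces a risk-neutral multiarmed bandit to one small problem per arm. We prove that no efficient exact method can replace it under dynamic coherent risk measures. Fix any rational discount factor and any law-invariant coherent one-step risk measure other than the expectation. Then every rule for choosing an arm from a joint state can be embedded as the unique optimal rule of a bandit with independent rested arms, and finding an optimal arm is EXPTIME-hard. Polynomial-time algorithms are thus excluded unconditionally, however slight the risk-aversion. For mean-semideviation and mean-AVaR, the problem is EXPTIME-complete. When the discount factor is part of the input, hardness persists with an error tolerance given in binary. In the other direction, under a positivity condition, almost every instance has an exactly optimal priority-index policy once the discount factor is close enough to one.**

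***Index Terms*—Coherent risk measures, computational complexity, dynamic risk-aversion, Gittins index, multiarmed bandit (MAB).**

## I. Introduction

A multiarmed bandit (MAB) consists of independent Markov chains, called arms. At each step one arm is played, incurs a cost, and changes state, while the others rest. The joint state space is exponential in the number of arms. Nevertheless, Gittins [1] shows that the expected discounted cost is minimized by comparing indices of individual arms, and these can be computed in polynomial time [2].

How much of this survives risk-aversion? Denardo *et al.* [3] obtain an optimal ranking of states for exponential utility. Malekipirbazari and Çavuş [4] formulate MAB with the dynamic coherent risk measures of Ruszczyński [5] and propose an index heuristic; see also [6]. Their experiments leave a puzzle. Their exact method, dynamic programming on the joint state space, takes exponential time. Yet the policy it returns is a priority-index policy in more than 99.8% of cases. This suggests that a corrected index, or some other efficient method, might solve the problem.

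By duality, the model of [4] is a robust bandit in which transition probabilities are chosen adversarially. Caro and Das Gupta [7] show that the robust Gittins index policy can be suboptimal, and Kim and Lim [8] study a penalized version. Index theorems are recovered by Cohen and Treetanthiploet [9], who weaken the notion of optimality, and by Chen and Urgun [10], who evaluate uncertainty within each arm separately. These results leave open whether the joint problem has any exploitable structure.

The closest lower bounds we know concern models with more interaction. Restless bandits are PSPACE-hard and closed queueing networks are EXPTIME-complete [11]. Probabilistic planning with interacting state variables is also EXPTIME-complete [12]. For explicitly listed robust Markov decision processes with state-action rectangular polytopic uncertainty, the threshold problem is in NP [13]. The hardness results of [14] concern a learning model without Markovian arms.

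In this article, the arms are independent and rested, and each cost depends only on the arm played. We establish the following:

1) *Universality:* under any degree of risk-aversion, an arbitrary allocation rule can be made uniquely optimal on a given set of joint states (Theorem IV.2).

2) *A dichotomy:* finding an optimal arm is polynomial for the expectation and EXPTIME-hard for every other law-invariant coherent risk measure, at every fixed rational discount factor (Theorem V.1).

3) *Hardness at finite precision:* the difficulty does not depend on exact arithmetic (Theorem V.2).

4) *A generic index theorem:* under a positivity condition, almost every instance has an optimal priority-index policy for all discount factors close to one (Theorem VI.1).

The first result is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [15] for growth models. Its source is the known fact that a nested risk evaluation depends on the order in which independent outcomes are revealed [9, Example 3.9]. We show that this dependence alone can simulate any exponential-time computation.

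## II. Problem Description and Preliminaries

We use the model of [4], with the following elements.

1) Arm $i\in\mathcal K=\{1,\dots,K\}$ has a finite state space $\mathcal X^i$, a transition matrix $P^i$, and a cost function $g^i:\mathcal X^i\to\mathbb R$. The joint state is $x\in\mathcal X=\prod_i\mathcal X^i$.

2) Exactly one arm is played at each step. Playing arm $i$ costs $g^i(x^i)$ and leads to $(x^{-i},Y)$, where $Y\sim P^i(x^i,\cdot)$. The discount factor is $\beta\in(0,1)$.

3) The functional $\rho$ is a *coherent risk measure* [16] on finitely valued random variables over a nonatomic probability space. That is, it is convex, monotone, translation invariant, and positively homogeneous. It is also *law invariant*: $\rho(Z)$ depends only on the law of $Z$.

4) A cost sequence is evaluated by $Z_1+\rho_1(\beta Z_2+\rho_2(\beta^2Z_3+\cdots))$, where $\rho_t$ applies $\rho$ to the conditional law given the history at step $t$.

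Costs are nonpositive in [4]. Subtracting a constant from all costs changes no decision, so we allow both signs. The two measures used in [4] are first-order mean-semideviation and mean-AVaR:
$$\rho(Z)=\mathbb EZ+\kappa\,\mathbb E(Z-\mathbb EZ)_+,\tag{1}$$
$$\rho(Z)=\lambda\,\mathbb EZ+(1-\lambda)\min_{t\in\mathbb R}\Big\{t+\frac{\mathbb E(Z-t)_+}{1-\alpha}\Big\},\tag{2}$$
with $\kappa,\lambda\in[0,1]$ and $\alpha\in(0,1)$.

By [5], the optimal value $R$ is the unique solution of
$$R(x)=\min_{i\in\mathcal K}R_i(x),\qquad R_i(x)=g^i(x^i)+\beta\rho\big(R(x^{-i},Y)\big).\tag{3}$$
The corresponding operator is a monotone $\beta$-contraction, as is the evaluation operator of each stationary policy. Arm $i$ is *optimal at $x$* if $R_i(x)=R(x)$, and *$\epsilon$-optimal* if $R_i(x)\le R(x)+\epsilon$. A stationary policy is optimal exactly when it always plays optimal arms.

We call $\rho$ *risk-neutral* if $\rho(Z)=\mathbb EZ$ whenever the values of $Z$ have rational probabilities. Our hard instances use only fair coins, so they depend on $\rho$ through the single number
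$$q=\rho(\mathbb 1_A),\qquad \mathbb P(A)=\tfrac12 .$$
For (1), $q=1/2+\kappa/4$. For (2), $q=\lambda/2+(1-\lambda)\min\{1,1/(2-2\alpha)\}$.

*Lemma II.1:* The risk of a fair lottery between $a$ and $a'$ is
$$\rho[a,a']=q\max\{a,a'\}+(1-q)\min\{a,a'\}.\tag{4}$$
Moreover, $1/2\le q\le1$, and $q=1/2$ if and only if $\rho$ is risk-neutral.

*Proof:* Law invariance, translation invariance, and homogeneity give (4), and monotonicity gives $q\le1$. A fair sign $\xi$ has $\rho(\xi)=\rho(-\xi)=2q-1$, so convexity gives $2q-1\ge\rho(0)=0$.

Suppose $q=1/2$, and let $Z$ have rational probabilities. We may assume that $\mathbb EZ=0$, $|Z|\le1$, and $Z$ is defined on $2n$ equally likely atoms. The vertices of $\{z\in[-1,1]^{2n}:\sum_kz_k=0\}$ are the balanced sign vectors, each of which has risk zero. Hence $\rho(Z)\le0$ and $\rho(-Z)\le0$. Since $\rho(Z)+\rho(-Z)\ge0$, we get $\rho(Z)=0$. The converse is immediate. ■

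## III. Relaxation to a Risk-Neutral Bandit

A *tilting* is a family $Q=(Q^i)$ of transition matrices such that
$$\sum_yQ^i(x^i,y)f(y)\le\rho(f(Y)),\qquad Y\sim P^i(x^i,\cdot),\tag{5}$$
for all $i$, $x^i$, and $f$. Let $U$ and $U_i$ be the analogues of $R$ and $R_i$ for the risk-neutral bandit with matrices $Q^i$. Its Gittins indices, in cost form, are
$$\nu^i(x^i_0)=\inf_{\tau\ge1}\frac{\mathbb E^Q\sum_{t=0}^{\tau-1}\beta^tg^i(x^i_t)}{\mathbb E^Q\sum_{t=0}^{\tau-1}\beta^t},\tag{6}$$
where $\tau$ ranges over stopping times. The infimum is attained by the first time $t\ge1$ at which the arm lies in some set, possibly empty. The index theorem [1] states that $U_i(x)=U(x)$ whenever arm $i$ has the smallest index at $x$. An *index policy of $Q$* is a stationary policy that always plays such an arm.

We say that $Q$ is *exact at $(x,i)$* if (5) is an equality for $f=U(x^{-i},\cdot)$.

*Lemma III.1:* For every tilting, $R\ge U$ and $R_i\ge U_i$. Let $\pi$ be an index policy of $Q$, and let $\mathcal Z\subseteq\mathcal X$ be closed under the transitions that $\pi$ can make under $P$. If $Q$ is exact at $(x,\pi(x))$ for every $x\in\mathcal Z$, then $R=U$ on $\mathcal Z$, and $\pi$ plays optimal arms there.

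*Proof:* By (5), the operator defining $R$ dominates the operator defining $U$, which gives the inequalities. On $\mathcal Z$, exactness makes $U$ a solution of the risk-averse evaluation equation of $\pi$. Thus $\pi$ has risk-averse value $U$ there, and $R\le U$. ■

We also need a bound on the loss from departing from the index rule.

*Lemma III.2:* For all $x$ and $j$,
$$U_j(x)-U(x)\ge(1-\beta)\big(\nu^j(x^j)-\min_i\nu^i(x^i)\big).$$

*Proof:* Take any $\xi>0$ smaller than the difference of indices. Start arm $j$ in a new state that is never reentered, has the transitions of $x^j$, and costs $g^j(x^j)-\xi$. Let $U'$ be the resulting optimal value. Playing $j$ first gives $U'\le U_j(x)-\xi$.

The new state has index at least $\nu^j(x^j)-\xi$, so an index policy does not play it first. That policy gains at most $\beta\xi$ from the modification, whence $U'\ge U(x)-\beta\xi$. Combine the two bounds and let $\xi$ increase to the difference of indices. ■

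## IV. Universality of Optimal Policies

We will construct arms whose tilted indices tie, so that many orders of play attain $U$. The orders that also keep the tilting exact will be the winning strategies of a prescribed game.

*Definition IV.1:* In a *token game*, token $i\in\mathcal K$ lies in a finite set $S^i$ equipped with two maps $\sigma_0,\sigma_1:S^i\to S^i$. A *position* is an element of $S=\prod_iS^i$. A *box* is a set $\prod_iB^i\subseteq S$, and its *width* is the number of coordinates with $B^i\ne S^i$. The game has $m$ *forbidden boxes* of width at most $d$. Let $p(s)$ count those containing $s$, and call $s$ *safe* if $p(s)=0$.

In each round, the controller names a token $i$ and the opponent names a bit $b$. The position becomes $\sigma_b^is$, obtained by applying $\sigma_b$ to coordinate $i$.

A position is *winning* if it is safe and the controller can keep all later positions safe. A move $i$ at a safe position $s$ is *winning* if both $\sigma^i_0s$ and $\sigma^i_1s$ are winning. The move *loses within $T$ rounds* if the opponent can force an unsafe position within $T$ rounds, counting this one. By backward induction, every move that is not winning loses within $|S|$ rounds.

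The first step is to store a function of the position in the arms. A *tail* is a deterministic path of states ending in an absorbing state.

*Lemma IV.1:* Let $H=\sum_{l=1}^nc_l\mathbb 1_{B_l}$, where the $B_l$ are boxes of width at most $d$, and let
$$u\ge\Big(\frac3{1-\beta}\Big)^d\sum_l|c_l|.$$
To each $i$ and $s^i\in S^i$ one can assign a tail with nonnegative costs and at most $3^dn+1$ states so that, for every $s\in S$, the deterministic bandit formed by the tails of $s^1,\dots,s^K$ has optimal value $u+H(s)$.

*Proof:* Put $r=1/\beta-1$. For subsets $A^i\subseteq S^i$, define
$$\psi_A(s)=\prod_i\big(1+r\mathbb 1_{A^i}(s^i)\big)=\beta^{-\sum_i\mathbb 1_{A^i}(s^i)}.$$
Let $B$ be a box and $J$ its set of constrained coordinates. For $j\in J$, let $A^j$ range over the three choices $\emptyset$, $B^j$, $S^j\setminus B^j$, with respective signs $-1,1,0$. Put $A^j=\emptyset$ outside $J$, and let $\operatorname{sgn}A$ be the product of the signs. In each coordinate of $J$, the three factors have sum $3+r$ and signed sum $r\mathbb 1_{B^j}$. Therefore
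$$\sum_A\frac{|c|+c\operatorname{sgn}A}{r^{|J|}}\,\psi_A=|c|\Big(1+\frac3r\Big)^{|J|}+c\,\mathbb 1_B.$$
The coefficients on the left are nonnegative, and $1+3/r\le3/(1-\beta)$. Summing over the boxes gives
$$u+H=a_0+\sum_{k=1}^La_k\psi_{A_k},\qquad a_0,\dots,a_L\ge0,\quad L\le3^dn.\tag{7}$$

Define cost levels by
$$z_1=(1-\beta)a_0,\qquad z_{k+1}=z_k+(1-\beta)\beta^{-Kk}a_k.$$
The tail of $s^i$ lists states in order of level, a state of level $k$ costing $z_k$. For each $k\le L$, it has exactly $k-\mathbb 1_{A_k^i}(s^i)$ states of level at most $k$. These counts are nonnegative and nondecreasing in $k$, so the tail exists. Its absorbing state has level $L+1$.

Playing all states in order of level is feasible and optimal. Level $k$ is then exhausted after $N_k=Kk-\sum_i\mathbb 1_{A_k^i}(s^i)$ plays. The value is
$$\frac{z_1}{1-\beta}+\sum_{k=1}^L\frac{z_{k+1}-z_k}{1-\beta}\,\beta^{N_k},$$
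which equals (7). ■

The last expression is the deterministic case of Whittle's product formula for the value of a bandit [17].

*Theorem IV.1:* Suppose $q>1/2$. Put $\chi=\beta(1-q)$ if $q<1$ and $\chi=\beta$ if $q=1$. For every token game, there are a number $\delta>0$ and a $K$-armed bandit, with $S^i\subseteq\mathcal X^i$ and transition probabilities in $\{0,\frac12,1\}$, such that at every winning position $s$:

1) every winning move is an optimal arm;

2) if move $i$ loses within $T$ rounds, then $R_i(s)-R(s)\ge\delta\chi^{2T}$.

Arm $i$ has $O(9^d(m+1)|S^i|)$ states. For fixed $d$, the bandit and $\delta$ are computable in polynomial time from the game and rational $\beta,q$.

*Proof:* Let $\theta=1$ if $q<1$ and $\theta=0$ if $q=1$. Put
$$\omega=\beta^2(1-q)<\tfrac12,\qquad\mu=\frac{\beta^2q}{1-\omega}\le\beta^2.$$

*Step 1: The arms.* For every $s^i\in S^i$, arm $i$ has the following states, together with a tail of nonnegative costs to be chosen in Step 3.

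| State | Cost | Next state |
|---|---|---|
| ready, $s^i$ | $\beta(2-q)$ | $(s^i,1)$ or $(s^i,0)$, by a fair coin |
| pending, $(s^i,b)$, $b\in\{0,1\}$ | $-1-\theta(1-b)$ | $\mathrm{exit}(s^i)$ or $\sigma_b(s^i)$, by a fair coin |
| $\mathrm{exit}(s^i)$ | $-1$ | first state of the tail of $s^i$ |

Let $Q$ give probability $q$ to the outcome listed first in each toss. By (4), $Q$ is a tilting. It is exact at a toss if and only if $U$ is at least as large at the first outcome as at the second. Under $Q$, a ready play and the following pending play have total expected discounted cost zero.

*Step 2: The indices.* Pending and exit states have index at most $-1$, and tail states have index at least $0$. We claim that all ready states have one common index, which lies in $[-\beta,0)$.

From a ready state, play twice, and once more if the exit is reached. The expected discounted cost is $-\beta^2q$, so the index is negative. It therefore suffices in (6) to consider rules that stop no later than on entering a tail. Until then, the costs are the same function of the coin tosses for every ready state of every arm. Hence the indices coincide.

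For the lower bound, add $1$ to all costs. Only pending states can now have negative cost. That cost is at least $-1$ and follows a ready cost of at least $1+\beta$. The numerator in (6) is thus at least $1$, and the denominator is at most $1/(1-\beta)$. This proves the claim.

So an index policy may start any ready arm. It must continue that arm until the arm is ready again or reaches its tail. It plays tails only after all arms have reached theirs.

*Step 3: The tails and the tilted value.* On functions of $s\in S$, define
$$(\Pi^if)(s)=qf(\sigma_1^is)+(1-q)f(\sigma_0^is),\qquad M^i=(1-\omega)(\mathrm{Id}-\omega\Pi^i)^{-1}.$$
The $M^i$ are commuting stochastic matrices. Write $M^I=\prod_{i\in I}M^i$, and set
$$h=p+\frac{\theta\beta^2}{4(1-\beta^2)},\qquad H=(M^{\mathcal K})^{-1}h,\qquad\zeta=\frac{(1-\beta)^{d+2}}{4\cdot9^d(m+1)}.$$

The operator $(M^i)^{-1}=(\mathrm{Id}-\omega\Pi^i)/(1-\omega)$ fixes functions that do not depend on $s^i$. It maps a box indicator to a combination of three box indicators with no new constrained coordinates. The absolute values of the three coefficients sum to $(1+\omega)/(1-\omega)\le3$. Hence $H$ is a combination of at most $3^d(m+1)$ box indicators of width at most $d$, with absolute coefficients summing to at most $3^d(m+1)/(1-\beta)$. In particular,
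$$\zeta\|H\|_\infty\le(1-\beta)/4.\tag{8}$$

Define $u_K=0$ and $u_{n-1}=(1+u_n/\mu)/\beta$. Then $u_n>1$ for $n<K$. By the choice of $\zeta$, Lemma IV.1 provides tails with joint value $u_0+\zeta H(s)$.

For $I\subseteq\mathcal K$, let $V_I(s)$ be the value of $U$ when each arm $i\in I$ is ready at $s^i$ and each arm $j\notin I$ is at the start of the tail of $s^j$. By Step 2, for $i\in I$,
$$V_I=\beta^2\big[q(\beta V_{I\setminus i}-1)+(1-q)\Pi^iV_I\big].\tag{9}$$
Equivalently, $V_I=\mu M^i(\beta V_{I\setminus i}-1)$. Induction from $V_\emptyset=u_0+\zeta H$ gives
$$V_I=u_{|I|}+\zeta(\beta\mu)^{|I|}M^IH.\tag{10}$$
In particular, $V_{\mathcal K}=\eta h$, where $\eta=\zeta(\beta\mu)^K$.

*Step 4: Exactness.* Start arm $i\in I$ from the state described by $(I,s)$. Let $y_b$ be the joint state in which it is pending at $(s^i,b)$. At the first toss,
$$U(y_1)-U(y_0)=\theta+\beta(1-q)\big[V_I(\sigma^i_1s)-V_I(\sigma^i_0s)\big].\tag{11}$$
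This is zero if $q=1$. If $q<1$, it is at least $3/4$ by (8) and (10). So the first toss is always exact.

At the second toss, the corresponding difference is
$$\Delta_b=\beta V_{I\setminus i}(s)-1-V_I(\sigma^i_bs).$$
If $n=|I|<K$, then (8) and (10) give
$$\Delta_b\ge u_n(1/\mu-1)-(1-\beta)/2\ge(1-\beta)/2.\tag{12}$$
Thus, once some arm has reached its tail, every toss is exact.

If $I=\mathcal K$ and $s$ is safe, then (9) and $V_{\mathcal K}=\eta h$ give
$$\begin{aligned}q\Delta_b&=\eta\big[\beta^{-2}h(s)-(1-q)(\Pi^ih)(s)-q\,h(\sigma^i_bs)\big]\\&=\eta\big[\theta/4-(1-q)(\Pi^ip)(s)-q\,p(\sigma^i_bs)\big].\end{aligned}\tag{13}$$
If both successors of $s$ are safe, then $\Delta_0,\Delta_1\ge\theta\eta/4\ge0$. If $\sigma^i_bs$ is unsafe, then $\Delta_b\le-\eta/4$.

*Step 5: Winning moves.* Take any index policy of $Q$ that makes winning moves at winning positions. Let $\mathcal Z$ be the set of states it can reach from winning positions. Until the first exit, each completed round ends at a winning position. Step 4 therefore shows that every toss this policy makes in $\mathcal Z$ is exact. Lemma III.1 gives assertion 1), and also $R(s)=U(s)$ at all winning positions.

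*Step 6: Losing moves.* Put $D=R-U\ge0$. Suppose arm $i$ has the smallest index at $x$, and its toss has first outcome $y$ and second outcome $y'$. Then
$$R_i(x)-U(x)=\beta\big(\rho[R(y),R(y')]-qU(y)-(1-q)U(y')\big).$$
By (4), $\rho[a,a']$ dominates both $qa+(1-q)a'$ and $qa'+(1-q)a$. Hence
$$R_i(x)-U(x)\ge\beta(2q-1)\big(U(y')-U(y)\big).\tag{14}$$
Provided that $q<1$ or $U(y)\le U(y')$, we also obtain
$$R_i(x)-U(x)\ge\chi\max\{D(y),D(y')\}.\tag{15}$$
By (11) and (13), this proviso holds at both tosses of any round started at a safe position.

Set $\delta=(2q-1)\eta/4\le(1-\beta)^2$. We show by induction on $T$ that
$$R_i(s)-U(s)\ge\delta\chi^{2T}\tag{16}$$
whenever $s$ is safe and move $i$ loses within $T$ rounds. Let $b$ be the opponent's reply that forces the loss.

If $\sigma_b^is$ is unsafe, (13) and (14) give $R_i(y_b)-U(y_b)\ge\beta\delta$. Otherwise, every move at $\sigma_b^is$ loses within $T-1$ rounds. Then $D(\sigma_b^is)\ge\delta\chi^{2T-2}$, and (15) applies. In both cases,
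$$R_i(y_b)-U(y_b)\ge\delta\chi^{2T-1}.$$
For $j\ne i$, Step 2 and Lemmas III.1 and III.2 give $R_j(y_b)-U(y_b)\ge(1-\beta)^2$. Thus $D(y_b)\ge\delta\chi^{2T-1}$. Applying (15) at $s$ proves (16), and hence assertion 2).

The size bound follows from Lemma IV.1. For fixed $d$, the displayed formulas produce polynomially many rational numbers of polynomial length. ■

It is convenient to specify games by *rules* $(i,B)$, meaning that token $i$ may not be moved from a position in the box $B$. The controller then loses if she has no permitted move.

Such games reduce to Definition IV.1. Give each token state a *busy* copy. A move sends a state to its busy copy, and sends the busy copy to the original successor chosen by the opponent. Forbid any two tokens from being busy together. For each rule $(i,B)$, forbid the box obtained from $B$ by replacing $B^i$ with its busy copy. Each round becomes two rounds, and the width is at most $\max\{d+1,2\}$. The winning moves at positions with no busy token are unchanged.

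*Theorem IV.2:* Suppose $\rho$ is not risk-neutral, and let $\beta\in(0,1)$. Let $S^1,\dots,S^K$ be finite sets with at least two elements each, and let $\pi:S\to\mathcal K$ be any map. There is a $K$-armed bandit with $S^i\subseteq\mathcal X^i$ in which $\pi(s)$ is the only optimal arm at every $s\in S$. Each arm has $|S|^{O(1)}$ states, and the conclusion persists under all sufficiently small changes of the costs.

*Proof:* Take arbitrary maps $\sigma_0,\sigma_1$ and the rules $(i,\{s\})$ for all $i\ne\pi(s)$. Every position is winning, and $\pi(s)$ is its only winning move. Apply Theorem IV.1, noting that $d\le K$ and $9^K\le|S|^4$. The last assertion holds because each $R_i$ is continuous in the costs. ■

For example, the choice between arms 1 and 2 can depend on the parity of the states of all the other arms. A priority-index policy compares two arms without reference to the others.

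## V. Computation of Optimal Policies

An input consists of the arms, with rational data written in binary, and a joint state. Its length is denoted by $N$. The following lemma is a variant of the formula games of Stockmeyer and Chandra [18].

*Lemma V.1:* For every language $\mathcal L\in\mathrm{EXPTIME}$, one can construct in polynomial time, from a word $w$, a token game of bounded width and a winning position $s_w$. The only winning move at $s_w$ is $1$ if $w\in\mathcal L$ and $2$ otherwise. The game depends only on $|w|$. If $\mathcal L\in\mathrm{PSPACE}$, the other moves can be made to lose within polynomially many rounds.

*Proof:* Alternating polynomial space equals EXPTIME, and alternating polynomial time equals PSPACE [19]. Take a corresponding one-tape alternating machine for $\mathcal L$. We may assume that all its computation paths halt and that each nonhalting configuration has two successors.

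Represent a configuration, preceded by two choice bits, as a vector in $\{0,1\}^n$, with $n$ polynomial in $|w|$. The usual cell-by-cell encoding gives a polynomial-size conjunction $\varphi(v,v')$ of clauses of bounded length with the following meaning. The configuration in $v$ is not rejecting, and $v'$ contains its successor. The successor is selected by $v'_1$ at universal configurations and by $v'_2$ at existential ones. An accepting configuration is its own successor.

Use two registers, numbered 0 and 1, of $n$ tokens each. A token moves deterministically along the cycle $\bot\to0\to1\to\bot$. The first token of each register is an exception: it moves from $\bot$ to a bit chosen by the opponent, and from either bit back to $\bot$. A clock token cycles through the phases *write 1*, *erase 0*, *write 0*, *erase 1*. The rules are as follows.

1) During *write $r$*, only the clock and the tokens of register $r$ may move, and no token may enter $\bot$. The clock may not move while register $r$ contains $\bot$ or a clause of $\varphi(\text{register }1-r,\text{ register }r)$ is false.

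2) During *erase $r$*, only the clock and the tokens of register $r$ may move, and no token may leave $\bot$. The clock may not move while register $r$ contains a bit.

These amount to polynomially many rules of bounded width. Start in phase *write 1*, with the initial configuration in register 0 and register 1 blank.

Each phase lasts at most $2n+1$ moves, so the controller must keep producing successive configurations. If the machine accepts, she reveals the opponent's bit first in each writing phase, follows an accepting strategy, and moves forever. If it rejects, the opponent selects rejecting successors, and she is eventually stuck. For a polynomial-time machine, this takes polynomially many rounds.

Finally, build disjoint games for $\mathcal L$ and its complement. Add tokens 1 and 2, each of which moves from *off* to *on* and may move only while both are off. Allow moves in the first game only while token 1 is on, and in the second only while token 2 is on. Start with both off. ■

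*Theorem V.1:* Fix a rational $\beta\in(0,1)$ and a law-invariant coherent risk measure $\rho$.

1) If $\rho$ is risk-neutral, an optimal arm can be found in polynomial time.

2) Otherwise, finding an optimal arm is EXPTIME-hard under polynomial-time Turing reductions, even with transition probabilities in $\{0,\frac12,1\}$. In particular, for some $c>0$, no deterministic algorithm does so in time $O(2^{N^c})$.

3) For (1) with $\kappa>0$ and for (2) with $\lambda<1$, with rational parameters, deciding whether a given arm is optimal is EXPTIME-complete under many-one reductions.

*Proof:* Assertion 1) follows from [1] and [2]. Suppose $q>1/2$. If $q$ is rational, Lemma V.1 and Theorem IV.1 produce in polynomial time a bandit whose unique optimal arm at $s_w$ decides whether $w\in\mathcal L$.

If $q$ is irrational, we first approximate it with the bandit solver itself. Consider one arm of constant cost zero, and a second arm that costs $a$ once and then moves by a fair coin to an absorbing state of cost $0$ or $-1$. The second arm is uniquely optimal if $a<\beta(1-q)/(1-\beta)$. The first is uniquely optimal under the reverse strict inequality. Bisection therefore yields a rational $\hat q\in(1/2,1)$ with any prescribed polynomial number of correct bits.

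Build the bandit using $\hat q$. With $\theta=1$, the boxes and the signs of their coefficients in Step 3 do not depend on $q$, so only costs change. The dependence of these costs on $q$ is through polynomials in $q$, $(1-\omega)^{-1}\le2$, and $\mu^{-1}\le2/\beta^2$. The polynomials have polynomial degree and coefficients bounded by $2^{\operatorname{poly}(|w|)}$. We can therefore make every cost accurate to within $(1-\beta)\eta/10$.

The index ties and inequalities of Step 2 persist under the true tilting. Indeed, the tails remain nonnegative, and all ready states have one common cost, which is at least $\beta$ and has changed by less than $\beta^2q$. The value $U$ changes by at most $\eta/10$. Since $q<1$, every sign used from Step 4 has a margin of at least $\eta/4$, so these signs persist too. Steps 5 and 6, with $\delta/5$ in place of $\delta$, identify the same unique optimal arm.

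For the time bound, use the time hierarchy theorem to choose $\mathcal L\in\mathrm{EXPTIME}$ that is not decidable in time $O(2^{|w|})$. If the queries have length $O(|w|^k)$, any $c<1/k$ will do.

It remains to prove membership in 3). For (1) and (2), $\rho(f(Y))$ is a maximum of finitely many linear forms in $f$, whose rational coefficients have polynomial length. Select an optimal arm and a maximizing form at each joint state. Then $R$ solves a nonsingular rational linear system of dimension at most $2^N$. By Cramer's rule, any two distinct numbers among the $R_i(x)$ differ by at least $2^{-2^{\operatorname{poly}(N)}}$. Value iteration reaches the required accuracy in $2^{\operatorname{poly}(N)}$ iterations with $2^{\operatorname{poly}(N)}$ bits per number. ■

Unlimited preprocessing is unlikely to help. Recall that P/poly is the class of languages with polynomial-size Boolean circuits.

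*Corollary V.1:* In case 2) of Theorem V.1, optimal policies cannot always be represented by circuits of size polynomial in $N$, unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$.

*Proof:* The bandit depends only on $|w|$. A circuit for its optimal policy, evaluated at $s_w$, decides $\mathcal L$ on all words of that length. ■

The gap in Theorem IV.1 can be doubly exponentially small. The next result shows that hardness remains when only polynomially many bits of accuracy are required.

*Theorem V.2:* Fix a $\rho$ that is not risk-neutral, and let a rational $\epsilon>0$ be part of the input.

1) If $q$ is rational, finding an $\epsilon$-optimal arm is PSPACE-hard for each fixed rational $\beta$.

2) If $\beta$ is part of the input, finding an $\epsilon$-optimal arm is EXPTIME-hard.

*Proof:* In 1), use the PSPACE case of Lemma V.1. Then $T$ is polynomial, and $\epsilon=\delta\chi^{2T}/2$ has polynomial length.

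For 2), we amplify risk-aversion by majority voting. Take the game of Lemma V.1. For an odd integer $\ell$ to be chosen, put
$$\tilde\beta=1-\frac1{4\ell|S|},\qquad\beta=\tilde\beta^{\,\ell}.$$
Then $1/(8|S|)\le1-\beta\le1/(4|S|)$ for every $\ell$.

Let $\mathcal B$ be the bandit of Theorem IV.1 for discount factor $\beta$ and coin weight $1$ in place of $q$. At $s_w$, the winning move beats all other arms by at least $\delta\beta^{2|S|}\ge\delta/2$. Let $\bar g$ be the largest absolute cost. The construction bounds both $1/\delta$ and $\bar g$ by $2^{\operatorname{poly}(|w|)}$, uniformly in $\ell$.

Let $q_\ell$ be the probability of a majority of successes in $\ell$ independent trials with success probability $q$. Hoeffding's inequality gives $1-q_\ell\le e^{-2\ell(q-1/2)^2}$. By contraction, evaluating $\mathcal B$ with coin weight $q_\ell$ changes each $R_i$ by at most
$$2\bar g(1-q_\ell)/(1-\beta)^2.$$
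A polynomially large $\ell$ makes this at most $\delta/8$. The winning move then retains an advantage of at least $\delta/4$.

We now realize this weight using $\rho$. Replace each transition by a block of $\ell$ plays with discount factor $\tilde\beta$, charging the original cost on the first play. For a random transition, each play tosses a fair coin, the state records the counts, and the majority selects the successor. In an uninterrupted block, the continuation value is nondecreasing in the number of votes for the costlier successor. By (4), each such vote receives weight $q$. The block therefore acts as a single toss with weight $q_\ell$ and discount factor $\beta$.

To prevent interruptions, let $\Phi^i$ equal a constant $\Lambda$ at interior states of blocks and zero at original states. Add $\tilde\beta\Phi^i(\text{next state})-\Phi^i(\text{current state})$ to each cost. This quantity is deterministic because blocks have fixed length. If $R$ now denotes the value of the resulting bandit, translation invariance shows that $\tilde R=R+\sum_j\Phi^j$ satisfies
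$$\tilde R(x)=\min_i\Big\{g^i(x^i)+(1-\tilde\beta)\sum_{j\ne i}\Phi^j(x^j)+\tilde\beta\rho\big(\tilde R(x^{-i},Y)\big)\Big\},$$
where $g^i$ is the cost before the addition.

Put $W=\bar g/(1-\tilde\beta)$. Then $\tilde R\ge-W$ everywhere. Also $\tilde R\le W$ whenever at most one arm is inside a block, since one may then avoid all interruptions. If $(1-\tilde\beta)\Lambda>2W$, interrupting that block is never optimal. At original states, the values $R_i$ thus equal those of $\mathcal B$ with weight $q_\ell$. All data have polynomial length, and a $\delta/8$-optimal arm at $s_w$ decides $\mathcal L$. ■

*Remark:* The tolerances here are exponentially small. These theorems do not exclude heuristics that are accurate to a few percent, as reported in [4].

## VI. Index Policies for Generic Instances

We finally address why optimal policies so often had index form in [4], where transition matrices were positive and costs were drawn from continuous distributions. For risk-neutral bandits, index policies that are optimal for all discount factors near one are studied in [20].

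*Assumption VI.1:* For every arm $i$ and state $x\in\mathcal X^i$, there is a finite set $\mathcal A(x)$ of strictly positive probability vectors on $\mathcal X^i$ such that
$$\rho(f(Y))=\max_{v\in\mathcal A(x)}v\cdot f=:(\mathcal T^if)(x),\qquad Y\sim P^i(x,\cdot).$$

For positive matrices $P^i$, this holds for (2) with $\lambda>0$. It also holds for (1), using the densities $1+\kappa(\mathbb 1_E-\mathbb P(E))$, $E\subseteq\mathcal X^i$.

*Theorem VI.1:* Under Assumption VI.1, for Lebesgue-almost every cost vector there are a tilting $Q$ and a number $\beta_0<1$ with the following property. For every $\beta\in(\beta_0,1)$, we have $R=U$, and every index policy of $Q$ is optimal for the risk-averse problem.

*Proof:* We first construct $Q$. By the theory of finite unichain average-cost decision processes [21, Ch. 8], there is a unique number $G_i$ for which $G_i+f^i=g^i+\mathcal T^if^i$ has a solution $f^i$. It is the stationary mean of $g^i$ under one of finitely many matrices. For almost all costs the $G_i$ are therefore distinct. Relabel the arms so that $G=G_1$ is the smallest.

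Put $w^1=f^1$ and $C^1=\mathcal X^1$. For $i\ge2$, let $w^i$ solve
$$w^i=\min\{0,\ g^i-G+\mathcal T^iw^i\}.$$
A solution exists because iteration from zero is nonincreasing and bounded below by $f^i-\max f^i$. The set $C^i=\{w^i<0\}$ is a proper subset of $\mathcal X^i$, since $G\ne G_i$. For every $i$, let row $x$ of $Q^i$ maximize $v\cdot w^i$ over $\mathcal A(x)$. Then
$$g^i=G+w^i-Q^iw^i+e^i,\tag{17}$$
where $e^i\ge0$ vanishes on $C^i$.

For almost all costs, the following hold:

a) $e^i>0$ outside $C^i$;

b) for $x\in C^i$, every maximizer of $v\cdot w^i$ in $\mathcal A(x)$ agrees with $Q^i(x,\cdot)$ on $C^i$.

Indeed, fix one of the finitely many choices of the best arm, the sets $C^i$, and the matrices $Q^i$. Equation (17) expresses the costs linearly in the following parameters: $G$, $w^1$ modulo constants, and, for $i\ge2$, $w^i$ on $C^i$ and $e^i$ outside $C^i$. There are as many parameters as costs. Failure of a) or b) confines the parameters to finitely many hyperplanes, whose image is null.

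Next we order the indices as $\beta\uparrow1$. By (17), the ratio in (6) for a nonempty stopping set tends to
$$G+\frac{w^i(x_0)-\mathbb E^Qw^i(x_\tau)+\mathbb E^Q\sum_{t<\tau}e^i(x_t)}{\mathbb E^Q\tau}.$$
For the empty stopping set, it tends to $G$ plus the stationary mean of $e^i$. For $i\ge2$, the limiting index therefore exceeds $G$ outside $C^i$, by a). It is below $G$ on $C^i$, as one sees by stopping on leaving $C^i$. For arm 1, it is at most $G$ everywhere, and it equals $G$ at a state $x^*$ maximizing $w^1$.

Hence, for $\beta$ near one, an index policy never plays an arm $i\ge2$ outside $C^i$. It plays arm 1 at $x^*$ only after all the other arms have left their sets $C^i$. Let $\tau^*$ be the first time at which they have all left and arm 1 is at $x^*$. This time is a sum of single-arm hitting times, so its law does not depend on $\beta$ and has an exponential tail.

From $\tau^*$ onward only arm 1 is played, with a value $c_\beta$ satisfying $(1-\beta)c_\beta\to G$. Let $g_t$ be the cost at time $t$. Dominated convergence and (17) give
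$$U(x)-c_\beta=\mathbb E^Q\sum_{t<\tau^*}\beta^t\big(g_t-(1-\beta)c_\beta\big)\longrightarrow\sum_iw^i(x^i)-w^1(x^*).$$

Now suppose an index policy plays arm $i$ at $x$, so that $x^i\in C^i$. The function $f=U(x^{-i},\cdot)$ equals $w^i+o(1)$ up to an additive constant. It is exactly constant outside $C^i$, because those states are never played. If $v\in\mathcal A(x^i)$ agrees with $Q^i(x^i,\cdot)$ on $C^i$, then $v\cdot f=Q^i(x^i,\cdot)\cdot f$. Otherwise, b) gives $v\cdot f<Q^i(x^i,\cdot)\cdot f$ for $\beta$ near one. There are finitely many comparisons, so beyond some $\beta_0$ the tilting is exact at every play. Lemma III.1, with $\mathcal Z=\mathcal X$, completes the proof. ■

The indices in Theorem VI.1 are ordinary Gittins indices of tilted arms. Each arm's tilting depends on the other arms only through the number $G$. The threshold $\beta_0$ depends on the instance, so the theorem is a qualitative explanation of the experiments in [4], not a guarantee at their particular discount factors.

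## VII. Conclusion

Among dynamic risk measures generated by a law-invariant coherent risk measure, the expectation is the only one for which MAB can be solved exactly in polynomial time. Under any other, independent rested arms can reproduce an arbitrary allocation rule and encode any exponential-time computation. No redefinition of the index can therefore give an efficient exact method. At the same time, under Assumption VI.1, almost every instance is solved exactly by an index policy when the decision-maker is sufficiently patient.

Two questions remain open. One is whether hardness persists when each arm has a bounded number of states, since our tails grow with the game. The other is how $\beta_0$ depends on the number of arms in random instances.
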